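# A sharp threshold for uniqueness and efficient solution of quasilinear reaction diffusion difference equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper deals with five point schemes for $-\operatorname{div}(\sigma(x,u)\nabla u)+g(x,u)=s$ on a square. The diffusivity is uniformly positive and Lipschitz in $u$, the reaction is uniformly monotone, and both may vary from one mesh point to the next. Systems having a solution with bounded difference quotients are classified by a mesh Péclet number $P$ and a mesh reaction number $\kappa$. We prove that one monotone curve in the $(P,\kappa)$ plane is the threshold both for uniqueness and for worst case tractability. Strictly above the curve, for any fixed bound on the data, the solution is unique and its $n$ components can be computed to accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ operations, without derivatives. Strictly below it, for a sufficiently large fixed bound on the data, uniqueness can fail and reaching a fixed small residual is PPAD-complete. For the one-sided scheme and $P\ge4$ the curve is $\kappa=4P-8$, and the lagged diffusivity iteration converges everywhere above this line.

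**Key Words:** Quasilinear difference equations, lagged diffusivity, principal minors, uniqueness threshold, PPAD.

**AMS Classification:** 65H10, 65N06, 65N22, 68Q17.

## 1 Introduction

Finite difference approximations of steady reaction diffusion processes lead to large systems

$$F(u)\equiv A(u)u+G(u)-s=0,\qquad u\in\mathbb R^n, \tag{1}$$

in which $A(u)$ contains a solution dependent diffusivity and $G$ is a monotone diagonal mapping. We ask for which problems such a system can be solved efficiently, by any method.

Let $\sigma_{\min}$ and $\Lambda$ be the lower bound and the Lipschitz constant of the diffusivity, $c$ the monotonicity constant of the reaction, and $\beta$ a bound on difference quotients. Building on Meyer [13], Galligani [8] proved uniqueness, and convergence of the lagged diffusivity iteration, when

$$\gamma\equiv\frac{\Lambda^2\beta^2}{2c\,\sigma_{\min}}<1. \tag{2}$$

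Related convergence results are in [9] and, under a small data assumption, in [11]. The differential problem needs no such restriction for uniqueness (see [4], [10]), but its discretizations can have several solutions [1]. Pollock and Zhu [15], [16] recovered discrete uniqueness for finite elements when the solution varies little over each element. These results do not say where uniqueness ends, or whether a better algorithm could dispense with (2).

We study both questions in terms of

$$P=\frac{\Lambda\beta h}{\sigma_{\min}},\qquad \kappa=\frac{ch^2}{\sigma_{\min}}, \tag{3}$$

where $h$ is the mesh size, so that $\gamma=P^2/(2\kappa)$. The schemes depend on a weight $\theta\in[\frac12,1]$. The centered scheme has $\theta=\frac12$ and the one-sided scheme has $\theta=1$. For the systems of Section 2 that have a solution with difference quotients bounded by $\beta$, we find a nondecreasing function $\kappa^*$ with the following properties.

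1. If $\kappa$ exceeds the right limit $\kappa^*(P+)$, the solution is unique. For any fixed bound on the scaled data it can be computed in $O(n\log(1/\varepsilon))$ operations (Theorem 1).
2. If $\kappa<\kappa^*(P)$ and the bound on the data is a sufficiently large constant, uniqueness can fail. Finding a vector whose residual is below a certain constant is then PPAD-complete (Theorem 2).
3. We have $\kappa^*(P)=0$ exactly when $\theta P\le1$. For $\theta=1$ and $P\ge4$ we have $\kappa^*(P)=4P-8$, and the lagged diffusivity iteration converges for every larger $\kappa$ (Theorems 3 and 4).

PPAD is the class of search problems reducible to the approximation of a Brouwer fixed point [14]. Its complete problems are believed to admit no polynomial algorithm. For the scheme of [8] we obtain PPAD-completeness at every $\gamma>1$. Under that belief, no polynomial algorithm can improve the constant in (2).

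The connection between uniqueness and principal minors is classical (see [6], [7], [17]). A coincidence between a uniqueness threshold and a computational threshold is known for the hard-core model, by the work of Weitz [19] and Sly [18]. We know of no earlier result of this kind for elliptic difference equations. The two implications proved here are that uniqueness for a whole class of systems forces exponential decay of inverse matrices, and that one negative minor suffices to simulate arbitrary circuits.

## 2 Statement of the problem

On the unit square, with zero boundary values, consider

$$-\operatorname{div}(\sigma(x,u)\nabla u)+g(x,u)=s(x).$$

The data are piecewise continuous in $x$, and the constants $\sigma_{\min},\Lambda,c>0$ are taken to be valid for all real $u$.

Let $h=1/(N+1)$ and $n=N^2$. We identify the interior mesh with $\Omega_h=\{1,\dots,N\}^2\subset\mathbb Z^2$ and extend grid functions by zero. An *edge* $e$ joins two *neighbours* $e^-$ and $e^+$, with $e^+-e^-$ equal to $(1,0)$ or $(0,1)$. Fix a rational $\theta\in[\frac12,1]$ and put

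$$\nabla_ew=w_{e^+}-w_{e^-},\qquad w_e=\theta w_{e^+}+(1-\theta)w_{e^-},\qquad \nabla^*(J_e)_k=\sum_{e^+=k}J_e-\sum_{e^-=k}J_e .$$

Both $|k|$, for $k\in\mathbb Z^2$, and $\|w\|$ denote maximum norms. Other norms carry a subscript.

We measure $u$ in units of $\beta h$ and multiply the difference equations by $h/(\beta\sigma_{\min})$. System (1) becomes

$$F_k(u)\equiv\nabla^*\big(\sigma_e(u_e)\nabla_eu\big)_k+g_k(u_k)-s_k=0,\qquad k\in\Omega_h. \tag{4}$$

Here $\sigma_e$ is the scaled diffusivity at the midpoint of $e$. By piecewise continuity, the functions $\sigma_e$ and $g_k$ can be prescribed independently of each other.

The scheme of [8] has $\theta=1$ and samples $x$ at $e^+$. It gives exactly those systems (4) with $\theta=1$ in which $\sigma_e$ depends only on $e^+$. We call them *nodal*.

For $P,\kappa,R>0$, let $\mathcal S(P,\kappa,R)$ be the class of systems (4), with any $N$, that satisfy the following **Structure Conditions**.

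- (i) $1\le\sigma_e\le R$, and $\sigma_e$ has Lipschitz constant at most $P$.
- (ii) $g_k(0)=0$, and the difference quotients of $g_k$ lie in $[\kappa,R]$.
- (iii) $|s_k|\le R$.

The numbers $P$ and $\kappa$ are those in (3). The next definition is the scaled form of the bound on difference quotients in [8].

**Definition 1.** A grid function $u$ has **Property S** if $|\nabla_eu|\le1$ on every edge.

An *$\varepsilon$-solution* is a vector with $\|F(u)\|\le\varepsilon$. In statements about PPAD, the functions $\sigma_e,g_k$ are piecewise linear and all data are rational.

**Proposition 1.** Every system in $\mathcal S(P,\kappa,R)$ has a solution, and finding an $\varepsilon$-solution is in PPAD. For all $u$,

$$\kappa\|u\|\le R+\|F(u)\|. \tag{5}$$

**Proof.** At a point where $|u_k|$ is maximal, the diffusion term is zero or has the sign of $u_k$. This gives (5).

Write $T_b(t)=\max(-b,\min(b,t))$. Take an integer $b>1+5R/\kappa$ and define $\Phi(u)_k=T_b(u_k-F_k(u))$ on $[-b,b]^n$. Suppose $\|u-\Phi(u)\|\le\varepsilon\le1$. If $u_k-F_k(u)>b$, then $F_k(u)<0$ and $u_k\ge b-1$. The latter implies $F_k(u)\ge-4R+\kappa(b-1)-R>0$, a contradiction. The other sign is excluded in the same way. Hence the truncation is inactive and $\|F(u)\|\le\varepsilon$.

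Brouwer's theorem now gives existence. Finally, finding an almost fixed point of a polynomially computable, polynomially continuous self-map of a cube is in PPAD [5, Section 2], and $\Phi$ is such a map. ♯

## 3 Principal minors of the secant matrices

For a finite set $D\subset\mathbb Z^2$, consider the matrix $M$ acting on functions that vanish outside $D$ by

$$(Mw)_k=\nabla^*(a_e\nabla_ew+p_ew_e)_k+d_kw_k,\qquad k\in D. \tag{6}$$

Let $\mathcal M(P,\kappa)$ be the set of these matrices, for all $D$, with $a_e\ge1$, $|p_e|\le P$ and $d_k\ge\kappa$. In $\mathcal M(P,\kappa,R)$ we also require $a_e,d_k\le R$. Both classes are closed under passage to a principal submatrix $M[D']$. For $\theta=1$, a matrix is *nodal* if $(a_e,p_e)$ depends only on $e^+$.

Each edge has two *rates*,

$$q_{e^+e^-}=a_e+\theta p_e,\qquad q_{e^-e^+}=a_e-(1-\theta)p_e .$$

Both are at least $1-\theta P$, and together they determine $(a_e,p_e)$ linearly. The entries of $M$ are $M_{lk}=-q_{kl}$ for neighbours $k,l\in D$, and $M_{kk}=d_k+\sum_lq_{kl}$. The last sum runs over all four neighbours of $k$.

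**Lemma 1.** Consider a system in $\mathcal S(P,\kappa,R)$. If $v$ has Property S and $u$ is arbitrary, then $F(u)-F(v)=M(u-v)$ for some $M\in\mathcal M(P,\kappa,R)$.

**Proof.** Take

$$a_e=\sigma_e(u_e),\qquad p_e=\frac{\sigma_e(u_e)-\sigma_e(v_e)}{u_e-v_e}\nabla_ev,\qquad d_k=\frac{g_k(u_k)-g_k(v_k)}{u_k-v_k},$$

with $p_e=0$ or $d_k=\kappa$ when the denominator vanishes. ♯

**Definition 2.** The *threshold* $\kappa^*(P)$ is the supremum of those $\kappa>0$ for which $\mathcal M(P,\kappa)$ contains a matrix with negative determinant. It is zero if there is no such $\kappa$.

Clearly $\kappa^*$ is nondecreasing. We shall often use the expansion

$$\det(M+\operatorname{diag}t)=\sum_{I\subseteq D}\det M[D\setminus I]\prod_{k\in I}t_k , \tag{7}$$

valid for every square matrix. It shows that if $M+\operatorname{diag}t$ is singular and all $t_k>0$, then $M$ has a negative principal minor. Matrix units are denoted by $E_{ij}$.

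**Lemma 2.** Let $M\in\mathcal M(P,\kappa)$ and $\kappa_1=8\max(\theta P-1,0)$.

(a) If $\kappa>\kappa_1$, then $\det M>0$ and $\|M^{-1}\|_1\le1/(\kappa-\kappa_1)$. In particular $\kappa^*(P)\le\kappa_1$.

(b) If $\kappa>\kappa^*(P)$, then $\det M>0$ and $0<(M^{-1})_{kk}\le1/(\kappa-\kappa^*(P))$.

**Proof.** Part (a) follows from the column dominance $M_{kk}-\sum_{l\ne k}|M_{lk}|\ge\kappa-\kappa_1$.

For (b), let $0<t<\kappa-\kappa^*(P)$. The principal minors of $M-tI$ are nonnegative, so those of $M$ are positive by (7). Moreover $0\le\det(M-tE_{kk})=(1-t(M^{-1})_{kk})\det M$. ♯

The next lemma says that edges of very large diffusivity merge their endpoints.

**Lemma 3.** Let $\Delta$ be the Laplacian of a graph with $m$ vertices and $b$ connected components. Let the columns of $U$ be the indicator vectors of the components. For every matrix $H$ of order $m$,

$$\det(H+K\Delta)=K^{m-b}\big(c_\Delta\det(U^THU)+o(1)\big),\qquad K\to\infty,$$

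where $c_\Delta>0$, and $c_\Delta=1$ for a forest.

**Proof.** Choose a root in each component. The columns of $U$ and the unit vectors of the other vertices form a matrix of determinant $\pm1$. Congruence by this matrix takes $\Delta$ to $\operatorname{diag}(0,\Delta')$, where $\Delta'$ is $\Delta$ with the roots deleted. The formula follows with $c_\Delta=\det\Delta'$, whose value is given by the matrix tree theorem. ♯

We also need to transmit a value in one direction only. A *link* from $i\in D$ to $j\in D$ is a path $i=k_0,k_1,\dots,k_m,k_{m+1}=j$ of distinct points. Its inner points $k_1,\dots,k_m$ lie outside $D$. Each of them has no neighbours in $D$ or on the path other than its predecessor and successor.

Extend $M$ to the link, and let $H$ be the tridiagonal block of the inner points. Put $\lambda_t=q_{k_tk_{t+1}}$ and $\mu_t=q_{k_{t+1}k_t}$. When $H$ is nonsingular, elimination of the inner points adds the following four entries to the block on $D$:

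$$\begin{aligned}(j,i)&:\ \omega\equiv-\frac{\lambda_0\cdots\lambda_m}{\det H},&\qquad(i,j)&:\ -\frac{\mu_0\cdots\mu_m}{\det H},\\ (i,i)&:\ -\lambda_0\mu_0(H^{-1})_{11},&(j,j)&:\ -\lambda_m\mu_m(H^{-1})_{mm}.\end{aligned} \tag{8}$$

Suppose $\theta P>1$ and let $|\rho|\le\rho_0\equiv(\theta P-1)/4$. A *valve* with parameter $\rho$ is an edge with

$$a_e=\frac{1+\theta P}2>1,\qquad p_e=\frac{\rho-a_e}\theta,\qquad\text{so that}\quad |p_e|\le\frac{3\theta P+1}{4\theta}<P .$$

Its rate from $e^+$ to $e^-$ is $\rho$, and its other rate exceeds $1$.

A link is *one-way with parameter $\rho$* if two of the edges between its inner points are valves of the following kinds. One has parameter $0$ and is traversed from $e^-$ to $e^+$. The other has parameter $\rho$ and is traversed from $e^+$ to $e^-$. Then the $(i,j)$ entry in (8) vanishes, and $\omega$ contains the factor $\rho$.

## 4 Solution in linear time above the threshold

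A point of $D$ is *exposed* if one of its coordinates is maximal or minimal over $D$. It remains exposed in every subset containing it. We first show that a large entry of the inverse between exposed points could be fed back to produce a negative determinant.

**Lemma 4.** Let $\kappa>\kappa^*(P)$. There is a constant $C$ with the following property. If $M\in\mathcal M(P,\kappa)$ is defined on a set $D$ of diameter at most $r$, and $i,j$ are exposed with $|i-j|\ge2$, then $|(M^{-1})_{ij}|\le Cr^3$.

**Proof.** For $\theta P\le1$ use Lemma 2(a). Let $\theta P>1$.

Enlarge the smallest rectangle containing $D$ by two units on each side. From $i$ take two steps outward to the boundary of the enlarged rectangle. Follow this boundary along the arc through the upper right corner, and take two steps inward to $j$. This is a link with $m=O(r)$ inner points.

Make the link one-way, with $\rho=\pm\rho_0$, by placing the valves on the two edges at that corner. Give the other $m-3$ edges between inner points the coefficients $(a_e,p_e)=(1+K,0)$. Give all remaining edges that meet an inner point, including the two end edges, the coefficients $(1,0)$. Put $d_k=\kappa+8P+1$ at the inner points.

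By Lemma 2(a), $\det H>0$ and $\|H^{-1}\|_1\le1$. Also $H=H_0+K\Delta$, where $H_0$ is tridiagonal with bounded entries and $\Delta$ belongs to a forest with three components. The matrix $U^TH_0U$ has order three and entries $O(m)$. By Lemma 3, $\det H\le C_1m^3K^{m-3}$ for large $K$. Since $|\lambda_0\cdots\lambda_m|\ge\rho_0K^{m-3}$, we obtain values of $\omega$ of both signs with $|\omega|\ge c_1r^{-3}$. Here $c_1>0$ depends only on $\theta,P,\kappa$.

Replacing the end edges increases $M_{ii}$ and $M_{jj}$ by at most $P$, and the elimination changes them by at most $1$. By increasing $d_i$ and $d_j$ we make both total changes equal to $t=P+1$. The Schur complement is then $M'+\omega E_{ji}$, where $M'=M+tE_{ii}+tE_{jj}$.

The extended matrix and $M'$ belong to $\mathcal M(P,\kappa)$, so both have positive determinant. Therefore

$$0<\det(M'+\omega E_{ji})=\big(1+\omega(M'^{-1})_{ij}\big)\det M'.$$

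Using both signs of $\omega$, we get $|(M'^{-1})_{ij}|\le r^3/c_1$.

Adding $tE_{kk}$ to a matrix divides row $k$ and column $k$ of its inverse $Z$ by $1+tZ_{kk}$. By Lemma 2(b) these divisors are bounded. Applying this for $k=i$ and then $k=j$ transfers the estimate to $M$. ♯

For the rest of this section fix $R$ and $\kappa>\kappa^*(P+)$. The matrices of $\mathcal M(P,\kappa,R)$ on sets of diameter at most $2r$ form, up to translation, a compact family of nonsingular matrices. Let $C_r$ bound the maximum norms of their inverses.

**Lemma 5.** There are $B,\eta>0$ such that, for every $M\in\mathcal M(P,\kappa,R)$, every point $i$ and every exposed point $j$,

$$|(M^{-1})_{ij}|\le Be^{-\eta|i-j|}.$$

**Proof.** Choose $P'>P$ and $\kappa'$ with $\kappa^*(P')<\kappa'<\kappa$. We use exponential weights, as in [2].

Let $W=\operatorname{diag}(e^{2\eta|k-j|})$ with $\eta\le1$. The matrix $WMW^{-1}$ has the same diagonal as $M$, and its other entries differ from those of $M$ by $O(\eta)$. It is thus of the form (6), with coefficients within $C_0\eta$ of those of $M$. Here $C_0$ depends only on $P$ and $R$. Fix $\eta$ so small that $(1-C_0\eta)^{-1}WMW^{-1}$ always belongs to $\mathcal M(P',\kappa')$. On any set of diameter at most $2m$, Lemma 4 then gives

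$$|(M^{-1})_{lj}|\le Cm^3e^{-2\eta|l-j|}\qquad\text{for exposed }l,j\text{ with }|l-j|\ge2. \tag{9}$$

It remains to reach points $i$ that are not exposed. Fix $M$. For a subset $D$ of its domain, let $Z^D$ be $M[D]^{-1}$ extended by zeros. Let $B(M)$ be the maximum of $e^{\eta|i-j|}|Z^D_{ij}|$ over all such $D$, all $i$, and all $j$ exposed in $D$. This maximum is finite.

Given $D$ and an exposed $j$, put $D_m=\{k\in D:|k-j|\le m\}$. Applying $M[D_{m+1}]$ to column $j$ of $Z^{D_m}$, we find for all $i$

$$Z^{D_{m+1}}_{ij}-Z^{D_m}_{ij}=-\sum_{k\in D_{m+1}\setminus D_m}\ \sum_{l\in D_m}Z^{D_{m+1}}_{ik}M_{kl}Z^{D_m}_{lj}.$$

At most $4(2m+1)$ terms are nonzero. In each of them $|k-j|=m+1$ and $|l-j|=m$. Thus $k$ is exposed in $D_{m+1}$, while $l$ and $j$ are exposed in $D_m$.

Bound the first factor by $B(M)e^{-\eta|i-k|}$ and the last by (9), and use $|i-j|\le|i-k|+m+1$. Summation over $m\ge r\ge2$ yields

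$$B(M)\le e^{\eta r}C_r+C'B(M)\sum_{m\ge r}m^4e^{-\eta m},$$

with $C'$ independent of $M$. Choose $r$ so that the coefficient of $B(M)$ on the right is at most $\frac12$. Then $B(M)\le2e^{\eta r}C_r$. ♯

**Theorem 1.** Let $\kappa>\kappa^*(P+)$. There are $r$ and $C$, depending only on $\theta,P,\kappa,R$, with the following property. If a system in $\mathcal S(P,\kappa,R)$ has a solution $u^*$ with Property S, then for all $u$ and all $i\in\Omega_h$,

$$|u_i-u_i^*|\le C\max_{k\in\Omega_h,\ |k-i|\le r}|F_k(u)|+\frac18\max_{|k-i|=r+1}|u_k-u^*_k|. \tag{10}$$

In particular $\|u-u^*\|\le\frac87C\|F(u)\|$, and $u^*$ is the only solution. For $0<\varepsilon\le\frac12$, a vector with error and residual at most $\varepsilon$ can be computed with $O(n\log(1/\varepsilon))$ arithmetic operations and evaluations of $\sigma_e$ and $g_k$.

**Proof.** By Lemma 1, $F(u)=Mw$ with $w=u-u^*$. Let $Q=\{k\in\Omega_h:|k-i|\le r\}$ and $Z=M[Q]^{-1}$. Then

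$$w_i=\sum_{j\in Q}Z_{ij}F_j(u)-\sum_{j\in Q}\ \sum_{k\in\Omega_h\setminus Q}Z_{ij}M_{jk}w_k .$$

In the double sum only points $j$ with $|j-i|=r$ occur, and they are exposed in $Q$. By Lemma 5, (10) holds with $C=C_r$ as soon as $4(2r+1)(R+P)Be^{-\eta r}\le\frac18$.

We now describe the algorithm. Put $L=R+8(R+P)$. By Lemma 1, every $v$ satisfies

$$|F_k(v)|\le L\max_{|l-k|\le1}|v_l-u_l^*|. \tag{11}$$

Fix an integer $J\ge4CL$. Suppose we know $u$ and $\delta$ with $\|u-u^*\|\le\delta$. By (5) we may start from $u=0$ and $\delta=R/\kappa$.

For each $i$, examine all choices

$$v_k=u_k+\delta j_k/J,\qquad j_k\in\{-J,\dots,J\},\qquad k\in\Omega_h,\quad |k-i|\le r+1.$$

Select one for which $|F_k(v)|\le\delta/(4C)$ whenever $|k-i|\le r$. Such a choice exists by (11), because some candidate is within $\delta/J$ of $u^*$ on this square. By (10), any selected candidate satisfies

$$|v_i-u_i^*|\le\frac\delta4+\frac{2\delta}8=\frac\delta2.$$

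The central values $v_i$ form the next iterate. The number of candidates is independent of $n$ and $\delta$, so each halving of $\delta$ costs $O(n)$ operations. The residual is controlled by (11). ♯

**Remark.** The enumeration only serves to count operations. Inequality (10) also applies to the overlapping Schwarz iteration which solves (4) on each square $Q$ and keeps the central value. That iteration divides the maximum error by at least $8$ in each sweep, from any starting vector.

## 5 Intractability below the threshold

A negative minor first gives a block with a single degree of freedom.

**Lemma 6.** Suppose that $\mathcal M(P,\kappa)$ contains a matrix with negative determinant. Then it contains a matrix $M_0$, on a set $S$, with the following properties.

(a) $a_e>1$, $|p_e|<P$, $d_k>\kappa$, and all rates are nonzero.

(b) There are vectors $\xi,\zeta$ with $M_0\xi=0$, $\zeta^TM_0=0$, $\|\xi\|=1$, $\zeta^T\xi=1$, and $\xi_k\zeta_k>0$ for all $k$.

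(c) There is $C$ such that, whenever $M_0w+\psi=\varphi$ and $\psi_k=t_kw_k$ with all $t_k\ge0$,

$$\|\psi\|+\|w-(\zeta^Tw)\xi\|\le C\|\varphi\|.$$

If the given matrix is nodal, $M_0$ can be taken nodal.

**Proof.** A small perturbation, which can preserve the nodal structure, gives a matrix $M$ with (a) and $\det M<0$. Let $t_0>0$ be the largest $t$ for which a principal minor of $M+tI$ vanishes. All principal minors of $M+t_0I$ are nonnegative. Let $M_0$ be a minimal singular principal submatrix of $M+t_0I$.

The proper principal minors of $M_0$ are positive. Its adjugate therefore has rank one and positive diagonal, which gives (b).

In (c), $\psi=0$ if all $t_k$ vanish. Otherwise Cramer's rule gives

$$\psi_k=\sum_l\frac{t_k\operatorname{adj}(M_0+\operatorname{diag}t)_{kl}}{\det(M_0+\operatorname{diag}t)}\,\varphi_l .$$

The cofactor does not involve $t_k$. Hence each numerator is a fixed linear combination of monomials $\prod_{i\in I}t_i$ with $I\ne\emptyset$. By (7), the denominator is a combination of all these monomials with positive coefficients. The quotients are therefore bounded independently of $t$.

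Thus $\psi$ and $M_0w$ are $O(\|\varphi\|)$. Since $M_0$ is injective on the orthogonal complement of $\zeta$, (c) follows. ♯

We reduce from the problem Pure-Circuit. An instance has finitely many variables, each the output of exactly one gate. One must assign them values in $\{\text{false},\text{true},\bot\}$ so that the following rules hold.

- A NOR gate has two inputs and one output. The output is true if both inputs are false, and false if at least one input is true.
- A PURIFY gate has one input and two outputs. At least one output differs from $\bot$. If the input differs from $\bot$, both outputs equal it.

This problem is PPAD-complete [3, Theorem 2.1].

**Lemma 7.** The following problem is PPAD-hard. We are given a square array of cells $z$, numbers $b_z\in\{0,\pm1\}$, and numbers $\alpha_{zy}\in\{0,\pm1,\frac12,2\}$ for neighbouring cells, with $\alpha_{zy}\alpha_{yz}=0$. Find $x$ such that

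$$\Big|x_z-T_1\Big(b_z+\sum_y\alpha_{zy}x_y\Big)\Big|\le\frac1{20}\qquad\text{for all }z. \tag{12}$$

**Proof.** Let $\delta=1/20$, so that $|x_z|\le1+\delta$. Read $x_z\ge\frac12$ as true, $x_z\le-\frac12$ as false, and other values as $\bot$.

A wire is a chain of cells, possibly branching, each of which computes $T_1(2x)$ from its predecessor. It carries a true or false value to within $\delta$ of $1$ or $-1$.

Let $x,y$ be values at the ends of wires. A cell computing $T_1(-1-x-y)$ implements NOR. Two cells computing $T_1(2x+1)$ and $T_1(2x-1)$ from the same cell implement PURIFY. In each case where a rule prescribes an output, it is within $3\delta$ of the required value $\pm1$. In addition, the first PURIFY output is true if $x\ge0$, and the second is false if $x\le0$.

Wires cross by addition and subtraction (compare [12]). In a $3\times3$ block, let the west and south cells be wire ends with values $x$ and $y$. The center computes $m=T_1((x+y)/2)$. The northwest cell computes $x'=T_1(x)$, and the southeast cell computes $y'=T_1(y)$. The east and north cells compute $T_1(2m-y')$ and $T_1(2m-x')$. They are within $8\delta$ of $x$ and $y$, respectively. Since $1-9\delta>\frac12$, a true or false value is transmitted whatever the other wire carries.

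Finally, give every variable a horizontal track and every gate terminal a vertical track. This lays out any instance on an array of polynomial size. Reading each variable at its output cell gives a solution of the instance. ♯

**Theorem 2.** Suppose that $\mathcal M(P,\kappa)$ contains a matrix with negative determinant, as it does when $0<\kappa<\kappa^*(P)$. Then there are constants $R$ and $\varepsilon>0$ for which the following statements hold.

(a) Finding an $\varepsilon$-solution of a system in $\mathcal S(P,\kappa,R)$ is PPAD-complete. It remains hard when the data $\sigma_e,g_k,s_k$ come from a fixed finite list and every $\varepsilon$-solution has Property S.

(b) Some system in $\mathcal S(P,\kappa,R)$ has two solutions with Property S.

If the given matrix is nodal, both statements hold for nodal systems.

**Proof.** Membership in PPAD is Proposition 1. By Lemma 2(a), $\theta P>1$, so valves are available. We simulate an array from Lemma 7, using a small rational parameter $\tau>0$. The constants in $O(\cdot)$ depend neither on $\tau$ nor on the array.

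*Step 1. Geometry.* Take $M_0,S,\xi,\zeta$ from Lemma 6. Place a translate $S_z$ of $S$ for every cell $z$, with a large fixed spacing. Whenever $\alpha_{zy}\ne0$, draw a link from $S_y$ to $S_z$.

For horizontal neighbours, the link joins a rightmost point of the left copy to a leftmost point of the right copy. It runs horizontally, except for a detour in the middle of the gap. The detour contains a straight upward run and a straight downward run, each of at least three edges. For vertical neighbours exchange the coordinates. With large spacing, inner points of different links are distinct and are not neighbours.

Put the whole configuration well inside a mesh $\Omega_h$. Points that lie in no copy and on no link are called *idle*.

Edges meeting $S_z$ receive the coefficients of $M_0$. Each link is made one-way by a valve on a middle edge of each of its two runs. In the nodal case, an edge with the same endpoint $e^+$ as one of these edges receives the same coefficients. There is no conflict, since the edge paired with a valve leads to an idle point. All other edges receive $(2,0)$.

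*Step 2. The linear part.* Put $d_k=\bar d\ge\kappa+8P+2$ at idle points and inner link points. Each link block satisfies $\|H^{-1}\|_1\le1/(\bar d-8P)$. Fix $\bar d$ so large that the diagonal corrections in (8) have modulus below $\frac14\min_k(d^0_k-\kappa)$, where the $d_k^0$ belong to $M_0$.

For a link from $i\in S_y$ to $j\in S_z$, the entry $\omega$ in (8) is $\rho$ times a continuous nonvanishing function of $\rho$. It therefore takes every value near zero. For small $\tau$ we choose $\rho$ so that

$$\omega=-\frac{\tau\alpha_{zy}}{\xi_i\zeta_j},$$

where points of a copy are identified with points of $S$.

At most four links end at any point. We can thus choose $d_k>\kappa$ on $S_z$ so that, after elimination of the links, the diagonal block of $S_z$ is exactly $M_0+\tau I$. Let $M$ be the resulting matrix on $\Omega_h$.

*Step 3. The nonlinear system.* Put $c_k=|\xi_k|$ on the copies, $c_k=2$ at inner link points, and $c_k=0$ at idle points. Define

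$$\psi_k(t)=\tau^{-2}\big(t-T_{c_k}(t)\big).$$

Let $f_k=\tau b_z\xi_k$ on $S_z$, and $f_k=0$ elsewhere.

Choose $0<\chi<1$, independent of $\tau$, with $|p_e|<\chi P$ on all edges. Let $v_k=\chi$ at points of $\Omega_h$ with even coordinate sum, and $v_k=0$ otherwise. Then $|\nabla_ev|=\chi$ wherever $p_e\ne0$. Define the data by $g_k(0)=0$ and

$$\begin{aligned}\sigma_e(v_e+\tau^2t)&=a_e+\tau^2\,\frac{p_e}{\nabla_ev}\,T_2(t),\\ g_k(v_k+\tau^2t)-s_k&=\tau^2\big(d_kt+\psi_k(t)-f_k\big)-\nabla^*(a_e\nabla_ev)_k,\end{aligned} \tag{13}$$

with $\sigma_e=a_e$ if $p_e=0$.

For small $\tau$ we have $\sigma_e>1$. The Lipschitz constant of $\sigma_e$ is below $P$, and the slopes of $g_k$ exceed $\kappa$. In the nodal case, $v_e$ and $\nabla_ev$ depend only on $e^+$ wherever $p_e\neq0$, so the system is nodal.

Writing $u=v+\tau^2w$, we have the exact identity

$$\tau^{-2}F_k(u)=\nabla^*\big(\sigma_e(u_e)\nabla_ew+p_eT_2(w_e)\big)_k+d_kw_k+\psi_k(w_k)-f_k. \tag{14}$$

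*Step 4. Decoding.* Let $\|F(u)\|\le2\tau^4$. At a point where $|w_k|$ is maximal, (14) gives

$$d_k|w_k|+|\psi_k(w_k)|\le8P+2.$$

At an inner link point this implies $|w_k|\le1$. At any other point it implies $|w_k|\le1+O(\tau^2)$. Hence $\|w\|\le2$ for small $\tau$. In particular $|\nabla_eu|\le\chi+4\tau^2\le1$, which is Property S.

The truncation $T_2$ is now inactive, and $\psi_k(w_k)=0$ at inner link points. Equation (14) becomes

$$(Mw)_k+\psi_k(w_k)=f_k+O(\tau^2).$$

Thus $\psi_k(w_k)=O(1)$, and $|w_k|\le c_k+O(\tau^2)$ everywhere. The idle points contribute only $O(\tau^2)$ to the other equations.

Let $w^z$ and $\psi^z$ be the restrictions of $w_k$ and $\psi_k(w_k)$ to $S_z$. Elimination of the links gives

$$(M_0+\tau I)w^z+\psi^z=\tau b_z\xi+\tau\sum_y\alpha_{zy}\frac{w^y_i}{\xi_i}\frac{\mathbf e_j}{\zeta_j}+O(\tau^2). \tag{15}$$

Here $i,j$ are the ends of the link from $S_y$ to $S_z$, and $\mathbf e_j$ is a unit vector.

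Put $x_z=\zeta^Tw^z$. Then $|x_z|\le1+O(\tau^2)$, and Lemma 6(c) gives $w^z=x_z\xi+O(\tau)$. Multiplying (15) by $\zeta^T/\tau$, we obtain

$$x_z+m_z=b_z+\sum_y\alpha_{zy}x_y+O(\tau),\qquad m_z=\zeta^T\psi^z/\tau .$$

We claim that $T_1(x_z+m_z)=x_z+O(\tau)$. This is clear if $\psi^z=0$. Otherwise $|w_k|>|\xi_k|$ for some $k\in S_z$, so $|x_z|\ge1-O(\tau)$. Every $w_k$ on $S_z$ then has the sign of $x_z\xi_k$. Since $\xi_k\zeta_k>0$, the number $m_z$ has the sign of $x_z$, and the claim follows.

As $T_1$ has Lipschitz constant $1$, the left side of (12) is $O(\tau)$. Fix $\tau$ so that it is at most $1/40$. A sufficiently accurate rational approximation of $x$ then satisfies (12).

*Step 5. Finite data.* With $\tau$ fixed, only finitely many different functions and sources occur in (13), over all arrays. Choose $R$ strictly larger than the bounds they require in (i)–(iii), and put $\varepsilon=\tau^4$.

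All inequalities in the Structure Conditions are strict. We can therefore replace this finite list by rational piecewise linear data in the same class, changing $F$ by at most $\varepsilon$ on the cube $\|u\|\le(R+1)/\kappa$. By (5), every $\varepsilon$-solution of the new system lies in this cube, so Step 4 applies to it. The number of mesh points is proportional to the number of cells. This proves (a).

*Step 6. Nonuniqueness.* Take a matrix with negative determinant and with the strict inequalities of Lemma 6(a). Place it well inside a mesh and complete the edge coefficients as in Step 1, without links. If $d_k$ is large at the added points, the determinant on $\Omega_h$ is negative by (7). Increase all $d_k$ until the matrix $M$ is singular, and let $Mw=0$ with $\|w\|=1$.

With $\chi$ and $v$ chosen as in Step 3, put

$$\sigma_e(v_e+\tau^2t)=a_e+\tau^2\frac{p_e}{\nabla_ev}\big(T_2(t)-w_e\big),\qquad g_k(t)=d_kt,$$

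and choose $s$ so that $F(v)=0$. Then $F(v+\tau^2w)=\tau^2Mw=0$. For small $\tau$ both solutions have Property S, and the Structure Conditions hold after enlarging $R$. ♯

## 6 The lagged diffusivity iteration and the location of the threshold

The lagged diffusivity iteration of [8] accepts any $u^{(\nu+1)}$ with

$$\|A(u^{(\nu)})u^{(\nu+1)}+G(u^{(\nu+1)})-s\|_2\le\varepsilon_{\nu+1}. \tag{16}$$

We repeat the energy estimate of that paper, taking into account that the discrete gradient is a bounded operator. Put

$$\bar\kappa(P)=\max_{0\le t\le\sqrt8}\big(\sqrt2Pt-t^2\big)=\begin{cases}P^2/2,&P\le4,\\4P-8,&P\ge4.\end{cases}$$

**Theorem 3.** Let $\theta=1$. Then $\kappa^*(P)\le\bar\kappa(P)$. Suppose further that $\kappa>\bar\kappa(P)$ and that a system in $\mathcal S(P,\kappa,R)$ has a solution $u^*$ with Property S. Then every sequence satisfying (16) obeys

$$\|u^{(\nu+1)}-u^*\|_2\le\Gamma\|u^{(\nu)}-u^*\|_2+\frac{\varepsilon_{\nu+1}}\kappa,\qquad\Gamma=\max_{0\le t\le\sqrt8}\frac{\sqrt2Pt}{t^2+\kappa}<1 .$$

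In particular, if $\varepsilon_\nu\to0$, the iteration converges from every starting vector.

**Proof.** For $w\ne0$ put $X^2=\sum_e(\nabla_ew)^2$ and $Y=\|w\|_2$. Then $X^2\le8Y^2$. Also $\sum_ew_e^2=2Y^2$, since every point is the endpoint $e^+$ of two edges.

If $M\in\mathcal M(P,\kappa)$ and $\kappa>\bar\kappa(P)$, it follows that

$$w^TMw\ge X^2-\sqrt2PXY+\kappa Y^2>0 .$$

Hence $\det M>0$, which proves the first assertion.

Now take $w=u^{(\nu+1)}-u^*$. The residual in (16) equals

$$\nabla^*\Big(\sigma_e(u_e^{(\nu)})\nabla_ew+\big[\sigma_e(u^{(\nu)}_e)-\sigma_e(u^*_e)\big]\nabla_eu^*\Big)+G(u^{(\nu+1)})-G(u^*).$$

Its scalar product with $w$ gives

$$X^2+\kappa Y^2\le\sqrt2PX\|u^{(\nu)}-u^*\|_2+\varepsilon_{\nu+1}Y .$$

Multiplying by $Y/(X^2+\kappa Y^2)$ and setting $t=X/Y$ gives the estimate. ♯

We next construct matrices with negative determinant.

**Theorem 4.** The class $\mathcal M(P,\kappa)$ contains a matrix with negative determinant in each of the following cases:

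(a) $\theta P>1$ and $0<\kappa<2(\theta P-1)^2/(\theta P)$;

(b) $\theta=1$ and $0<\kappa<4P-8$.

For $\theta=1$ the matrix can be taken nodal. Consequently $\kappa^*(P)=0$ if and only if $\theta P\le1$, and $\kappa^*(P)=4P-8$ for $\theta=1$ and $P\ge4$.

**Proof.** (a) Let $z=1/(\theta P)$ and $d_k=\kappa$. Give the coefficients $(1,-P)$ to the edges whose endpoint $e^+$ lies on the line $k_1+k_2=0$, and $(1,0)$ to all others.

On the half plane $k_1+k_2\ge0$ the operator (6) is symmetric. There the function $w_k=z^{k_1+k_2}$ satisfies $Mw=(\kappa-\lambda)w$, where

$$\lambda=2z+\frac2z-4=\frac{2(\theta P-1)^2}{\theta P}.$$

Restrict $w$ to $D=\{0\le k_1+k_2\le m,\ |k_1-k_2|\le m\}$. As $m\to\infty$,

$$w^TM[D]w=(\kappa-\lambda)\|w\|_2^2+O(1),\qquad\|w\|_2^2\ge m .$$

For large $m$, the matrix $M[D]$ has a negative eigenvalue, and hence a negative principal minor.

(b) We amplify an oscillating mode across a triangle and return it through a highly conducting frame. Since $\kappa<4P-8$, we can fix $0<z<1$ with

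$$4-2P+\kappa+2/z-2(P-1)z<0. \tag{17}$$

For large odd $m$ put

$$D=\{-2,\dots,m+1\}^2\setminus\{(-2,-2)\},\qquad V=\{k:\ k_1,k_2\ge0,\ k_1+k_2<m\},\qquad W=D\setminus V .$$

Let $H$ be the matrix (6) on $D$ with $a_e=1$, $p_e=-P$ and $d_k=\kappa$. Call $k-(1,0)$ and $k-(0,1)$ the *lower* neighbours of $k$, and the other two its *upper* neighbours. Then

$$(Hw)_k=(4-2P+\kappa)w_k-\sum_{l\text{ lower}}w_l+(P-1)\sum_{l\text{ upper}}w_l .$$

Whenever $k$ and both its lower neighbours lie in $W$, increase $a_e$ by $K$ on the two edges with $e^+=k$. This gives a nodal matrix $H+K\Delta\in\mathcal M(P,\kappa)$.

The modified edges connect $W$. Those ending on the row and column of index $-1$ connect all points with a negative coordinate. Those ending at points with $k_1,k_2\ge0$ and $k_1+k_2>m$ connect the rest of $W$. The edge from $(m+1,-1)$ to $(m+1,0)$ joins the two parts. Thus the components of the graph of $\Delta$ are $W$ and the single points of $V$.

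Define $w_k=(-z)^{k_1+k_2}$ on $V$, and $w_k=(-z)^m<0$ on $W$. At $k\in V$, both upper neighbours have the value $-zw_k$, and both lower neighbours have modulus at most $|w_k|/z$. By (17), $w_k(Hw)_k<0$ on $V$.

In the sum of $(Hw)_k$ over $W$, the only terms that do not tend to zero come from the two sides of $V$ on the coordinate axes. Hence

$$\sum_{k\in W}(Hw)_k=2(P-1)\sum_{t=0}^{m-1}(-z)^t+O(m^2z^m)\ \longrightarrow\ \frac{2(P-1)}{1+z}>0 .$$

Write $w=U\bar w$ and $\bar H=U^THU$, with $U$ as in Lemma 3. For large $m$ we have shown that $\bar w_i(\bar H\bar w)_i<0$ for every component $i$. Therefore $(\bar H+\operatorname{diag}t)\bar w=0$ with all $t_i>0$, and $\bar H$ has a negative principal minor. Apply Lemma 3 on the union of the corresponding components. For large $K$ it gives a negative principal minor of $H+K\Delta$.

The last assertions follow from Lemma 2(a) and Theorem 3. ♯

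**Corollary 1.** Consider nodal systems, that is, the scheme of [8], satisfying the Structure Conditions and having a solution with Property S.

(a) For $P\ge4$, the lagged diffusivity iteration with $\varepsilon_\nu\to0$ converges from every starting vector if $\kappa>4P-8$. If $0<\kappa<4P-8$, finding an $\varepsilon$-solution is PPAD-complete for suitable constants $R$ and $\varepsilon$.

(b) For every $\gamma_0>1$, the same problem is PPAD-complete, for suitable constants $R$ and $\varepsilon$, on systems with $\Lambda^2\beta^2/(2c\,\sigma_{\min})=\gamma_0$.

**Proof.** Part (a) combines Theorems 2, 3 and 4(b). For (b) take $P=4$ and $\kappa=8/\gamma_0$. ♯

We close with some consequences and limitations of these results.

- When $h$ varies with $\Lambda,\beta,c,\sigma_{\min}$ fixed, the point $(P,\kappa)$ moves on the parabola $\kappa=P^2/(2\gamma)$. For $\theta=1$, this parabola stays above the threshold if $\gamma<1$ and passes below it if $\gamma>1$. Apart from the case of equality, (2) is thus exactly the condition for tractability at every mesh size, provided PPAD-complete problems are intractable.

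- If $\theta P\le1$, no relation between $P$ and $\kappa>0$ is needed. The matrices of Lemma 1 are then M-matrices, as in the regime studied in [15], [16]. With $t=1/(5R+4)$, the matrix $I-tM$ is nonnegative and has column sums at most $1-t\kappa$. The iteration $u\leftarrow u-tF(u)$ therefore converges in the $1$-norm to a solution with Property S at this rate. Its cost is polynomial even when $\kappa$ is of order $h^2$. By Theorem 4(a), the limits $P=2$ for the centered scheme and $P=1$ for the one-sided scheme cannot be raised uniformly in $\kappa$.

- The hardness results concern the worst case. In the hard systems, both diffusivity and reaction are nonlinear and vary on the scale of the mesh. Nothing is claimed about the difficulty of one fixed smooth problem as $h\to0$.

- We have not treated parameters on the threshold itself, including the vertical segments at possible jumps of $\kappa^*$. Outside the ranges in which Theorem 4 determines $\kappa^*$, we have only bounds for it. For $1<P<4$ we do not know whether nodal systems have the same threshold as all systems with $\theta=1$.
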